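\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sC}{\mathscr{C}}
\newcommand{\sE}{\mathscr{E}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sM}{\mathscr{M}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\zo}{{\ell_{0-1}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\title{One Threshold Suffices: A Short Proof of\\
$\sH$-Consistency Bounds under Model Margin Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $\sH$-consistency bound of \citet{mz} under
the \emph{Model Margin (MM) noise} condition. The proof takes the
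expectation of one pointwise inequality and uses the noise condition at a
single threshold. It needs no bound on the disagreement mass, no
H\"older inequality and no calculus. It covers the multi-class and binary
statements for all parameter values, and it removes a hypothesis from the
binary one. Replacing the single threshold by a weighted average of
thresholds gives the optimal constant in closed form. For intermediate
noise levels, this constant is strictly smaller than the one produced by
the original proof.
\end{abstract}

\section{Introduction}

Classifiers are trained with a surrogate loss and evaluated with the
zero-one loss, so guarantees for the first must be converted into
guarantees for the second. Excess error bounds do this for the family of
all measurable functions \citep{zhang,bjm}, and \emph{$\sH$-consistency
bounds} do it for a given hypothesis set $\sH$ \citep{ammz}. If the
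surrogate conditional regret dominates the $s$-th power of the zero-one
conditional regret, the conversion holds with exponent $1/s$.

Low noise improves this exponent. The main theorem of \citet{mz} states
that, under their MM noise condition with parameters $(B,\alpha)$ and with
zero approximation error, there is a constant $c>0$ such that
\[
\text{zero-one regret}\ \le\
c^{\frac{s-1}{\rho}}\,(\text{surrogate regret})^{\frac1\rho},
\qquad \rho=s-\alpha(s-1).
\]
Their proof has three stages, built around the \emph{disagreement mass},
the probability that a hypothesis predicts a suboptimal label. A tail
integral and an optimization bound this mass by a power of the zero-one
regret. H\"older's inequality bounds the zero-one regret in terms of the
mass and the surrogate regret. The two inequalities are then solved
together, which gives $c=c_0:=B^{1-\alpha}/\alpha^\alpha$.

The disagreement mass can be left out altogether. The zero-one conditional
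regret $Z$ satisfies
\[
Z\le u\,1_{0<Z\le u}+u^{1-s}Z^s\qquad(u>0).
\]
The noise condition controls the first term, the surrogate controls the
second, and one choice of $u$ gives the theorem.

\medskip\noindent\textbf{Our contributions.}
\begin{itemize}
\item \textbf{Key property.} The inequality above compares $\E[Z]$
directly with $\E[Z^s]$ (Lemma~\ref{lem:key}).
\item \textbf{A short proof of the bounds.} The multi-class theorem follows
at once (Section~\ref{sec:multi}). So does the binary theorem, with no
assumption on the approximation error or the minimizability gap
(Section~\ref{sec:binary}).
\item \textbf{Optimal constant.} These theorems assert only that some $c$
exists. Changing the pointwise inequality gives an explicit $c_*\le c_0$
(Section~\ref{sec:constant}), so the original constant is recovered too.
\item \textbf{Applications.} In Section~\ref{sec:app}, we show that $c_*$
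is attained and deduce the predictor-dependent bounds of \citet{mz}.
\end{itemize}

\noindent\textbf{Relation to prior work.}
Splitting an excess error at a threshold is a classical device, and we do
not claim it. The closest antecedents of Lemma~\ref{lem:key} are
\citet[Theorem~3]{bjm} and, above all, \citet[Eq.~(1.8) and
Lemma~5.2]{at}. Our observation is that, when the split is applied to the
conditional regret itself, each piece is bounded by a hypothesis of the
theorem and no intermediate estimate is left to prove. To our knowledge,
the constant $c_*$ is new.

\section{Related work}

\textbf{Proofs through the disagreement mass.}
Bounds on the probability of disagreeing with a Bayes classifier in terms
of the excess error go back to \citet{mt} and \citet{tsybakov}.
\citet{bjm} combine such a bound with a threshold split and a convexity
argument. \citet{nbr} extend that proof to general discrete losses, again
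through a disagreement lemma. \citet{mmz} combine the disagreement bound
with H\"older's inequality instead, which saves a factor $2^{s/\rho}$.
\citet{mz} follow this last route under MM noise.

\medskip\noindent\textbf{Plug-in comparison inequalities.}
For binary plug-in rules, \citet{at} bound the contribution of small
margins directly by the noise condition, as we do. They obtain the
analogous exponent for the $L_p$ error of the regression estimate by
applying the H\"older and Markov inequalities after the split.

\medskip\noindent\textbf{This work: one pointwise inequality.}
We compare two moments of a single random variable by bounding $z-z^s$ by
a function whose expectation the noise condition controls. Seeking such a
majorant is the usual method for Chebyshev-type inequalities \citep{ks}.
A single indicator proves the theorem, and a mixture of indicators gives
the best constant. None of the results cited above is used in our proofs.

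\section{Preliminaries}

\textbf{Learning setup and notation.}
We use the notation of \citet{mz}. Let $(X,Y)$ be a random pair in
$\sX\times\sY$, with $\sY$ finite. A hypothesis $h\in\sH$ predicts a label
$\hh(x)$. In the multi-class case this is the label of highest score, with
ties broken by a fixed rule. In the binary case it is $+1$ if $h(x)\ge0$
and $-1$ otherwise. In both cases we write $\zo(h,x,y)=1_{\hh(x)\ne y}$.

\medskip\noindent\textbf{Conditional errors.}
For a loss $\ell\ge0$, set
\begin{align*}
\sC_\ell(h,x)&=\E[\ell(h,x,Y)\mid X=x], &
\sC^*_\ell(\sH,x)&=\inf_{h\in\sH}\sC_\ell(h,x),\\
\sE_\ell(h)&=\E[\sC_\ell(h,X)], &
\sE^*_\ell(\sH)&=\inf_{h\in\sH}\sE_\ell(h).
\end{align*}
As usual, these functions are taken to be measurable and
$\sE^*_\ell(\sH)$ to be finite. The \emph{conditional regret} is
$\Delta\sC_{\ell,\sH}(h,x)=\sC_\ell(h,x)-\sC^*_\ell(\sH,x)$, and the
\emph{minimizability gap} is
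$\sM_\ell(\sH)=\sE^*_\ell(\sH)-\E[\sC^*_\ell(\sH,X)]\ge0$. Thus
\begin{equation}\label{eq:mean}
\E[\Delta\sC_{\ell,\sH}(h,X)]=\sE_\ell(h)-\sE^*_\ell(\sH)+\sM_\ell(\sH).
\end{equation}

\noindent\textbf{Pointwise bounds.}
The assumption on the surrogate $\ell$ is that, for some $s\ge1$,
\begin{equation}\label{eq:pointwise}
\Delta\sC_{\zo,\sH}(h,x)\le\big(\Delta\sC_{\ell,\sH}(h,x)\big)^{1/s}
\qquad\text{for all }(h,x)\in\sH\times\sX.
\end{equation}

\section{Model Margin (MM) Noise Assumption}

\subsection{Definition}

Let $h^*$ be a Bayes classifier. The \emph{model margin} of $h$ at $x$ is
\[
\mu(h,x)=\max_{y\in\sY}\Pr(y\mid x)-\Pr(\hh(x)\mid x)
=\sC_\zo(h,x)-\sC_\zo(h^*,x)\in[0,1].
\]

\begin{definition}[MM noise; \citealp{mz}]
Let $B>0$, $\alpha\in[0,1]$ and $q=\alpha/(1-\alpha)$. MM noise holds if,
for each $h\in\sH$, the variable $Z=\mu(h,X)$ satisfies
\begin{equation}\label{eq:noise}
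\Pr[0<Z\le t]\le Bt^q\qquad\text{for all }t>0.
\end{equation}
\end{definition}

For $\alpha=1$, we read $t^q$ as $0$ when $t<1$. Throughout,
$\rho=s-\alpha(s-1)$. We use the identities
\[
\rho-1=(1-\alpha)(s-1),\qquad 1+q=\frac1{1-\alpha},\qquad
s+q=\rho(1+q),
\]
the last two for $\alpha<1$.

\subsection{Key property}

\begin{lemma}[First moment vs.\ $s$-th moment]\label{lem:key}
Let $s\ge1$. There is $c>0$, depending only on $(B,\alpha,s)$, such that
every random variable $Z\in[0,1]$ satisfying \eqref{eq:noise} obeys
\begin{equation}\label{eq:moment}
\E[Z]^\rho\le c^{s-1}\,\E[Z^s].
\end{equation}
\end{lemma}

\begin{proof}
If $s=1$ or $\alpha=1$, then $\rho=1$ and $Z=Z^s$ almost surely, so $c=1$
works. Otherwise, let $A=\E[Z]$, which we may assume positive. For $u>0$,
\begin{equation}\label{eq:split}
Z\le u\,1_{0<Z\le u}+u^{1-s}Z^s,
\end{equation}
since the first term is at least $Z$ when $Z\le u$, and the second is when
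$Z>u$. Taking expectations,
\[
A\le Bu^{1+q}+u^{1-s}\,\E[Z^s].
\]
For $u=(A/(2B))^{1-\alpha}$, this reads
$A\le A/2+(2B/A)^{\rho-1}\E[Z^s]$, which is \eqref{eq:moment} with
$c^{s-1}=2^\rho B^{\rho-1}$.
\end{proof}

In words, values of $Z$ up to $u$ carry at most half of the mean, and on
the remaining values $Z^s\ge u^{s-1}Z$.

\section{$\sH$-Consistency Bounds under MM Noise}

It remains to check that the zero-one conditional regret satisfies
\eqref{eq:noise}.

\subsection{Multi-class classification}\label{sec:multi}

The following is the main theorem of \citet{mz}.

\begin{theorem}\label{thm:multi}
Assume MM noise, the pointwise bound \eqref{eq:pointwise}, and
$\sE^*_\zo(\sH)=\sE_\zo(h^*)$. Then there is $c>0$, depending only on
$(B,\alpha,s)$, such that every $h\in\sH$ satisfies
\begin{equation}\label{eq:main}
\sE_\zo(h)-\sE^*_\zo(\sH)+\sM_\zo(\sH)
\le c^{\frac{s-1}{\rho}}
\big[\sE_\ell(h)-\sE^*_\ell(\sH)+\sM_\ell(\sH)\big]^{\frac1\rho}.
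\end{equation}
\end{theorem}

\begin{proof}
Let $Z=\Delta\sC_{\zo,\sH}(h,X)$. The difference
$\mu(h,X)-Z=\sC^*_\zo(\sH,X)-\sC_\zo(h^*,X)$ is nonnegative, and its mean
is at most $\sE^*_\zo(\sH)-\sE_\zo(h^*)=0$. Hence $Z=\mu(h,X)$ almost
surely, and $Z$ satisfies \eqref{eq:noise}. By Lemma~\ref{lem:key} and
\eqref{eq:pointwise},
\begin{equation}\label{eq:chain}
\E[Z]^\rho\le c^{s-1}\,\E[Z^s]\le c^{s-1}\,\E[\Delta\sC_{\ell,\sH}(h,X)].
\end{equation}
By \eqref{eq:mean}, this is \eqref{eq:main}.
\end{proof}

The proof of the main theorem is now complete. For $\rho>1$, the factor it
gives in \eqref{eq:main} is $2B^{1-1/\rho}$.

\subsection{Binary classification}\label{sec:binary}

\citet{mz} state their binary bound under the hypothesis $\sM_\zo(\sH)=0$.
With two labels, neither this hypothesis nor zero approximation error is
needed.

\begin{theorem}\label{thm:binary}
In binary classification, MM noise and \eqref{eq:pointwise} imply
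\eqref{eq:main} for every $h\in\sH$, with the same $c$.
\end{theorem}

\begin{proof}
If both labels are predicted at $x$ by members of $\sH$, then
$\Delta\sC_{\zo,\sH}(h,x)=\mu(h,x)$. If only one is, then
$\Delta\sC_{\zo,\sH}(h,x)=0$. So $Z=\Delta\sC_{\zo,\sH}(h,X)$ equals
$\mu(h,X)$ whenever $Z>0$. Hence $Z$ satisfies \eqref{eq:noise}, and
\eqref{eq:chain} holds as before.
\end{proof}

\subsection{The optimal constant}\label{sec:constant}

To improve the value of $c$, we replace the indicator in \eqref{eq:split}
by a mixture of indicators. For $s=1$ the constant does not appear in
\eqref{eq:main}, and for $\alpha=1$ we already have $c=1=c_0$. So let
$s>1$ and $\alpha<1$, and set
\[
\tau=s^{-\frac1{s-1}},\qquad
\kappa=\frac{q+\tau^{1+q}}{1+q}=\alpha+(1-\alpha)s^{-\frac1{\rho-1}},\qquad
c_*=\big(\rho^{\frac1{\rho-1}}\kappa B\big)^{1-\alpha}.
\]

\begin{theorem}\label{thm:sharp}
Lemma~\ref{lem:key}, and hence Theorems~\ref{thm:multi}
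and~\ref{thm:binary}, hold with $c=c_*$.
\end{theorem}

\begin{proof}
For every $w\ge0$,
\begin{equation}\label{eq:mixture}
w-w^s\le\int_\tau^1(st^{s-1}-1)\,1_{0<w\le t}\,dt.
\end{equation}
Indeed, for $0<w<1$ the left side equals $\int_w^1(st^{s-1}-1)\,dt$, and
the right side drops the range $t<\tau$, where the integrand is negative.
For other $w$, the left side is nonpositive and the right side is zero.

Let $A=\E[Z]>0$. Put $w=Z/u$, multiply by $u$ and take expectations. The
weight $st^{s-1}-1$ is nonnegative on $[\tau,1]$, so \eqref{eq:noise} gives
\begin{align*}
A-u^{1-s}\,\E[Z^s]
&\le Bu^{1+q}\int_\tau^1(st^{s-1}-1)\,t^q\,dt\\
&=Bu^{1+q}\Big(\frac{s-\tau^{1+q}}{s+q}-\frac{1-\tau^{1+q}}{1+q}\Big)
=\Big(1-\frac1\rho\Big)\kappa Bu^{1+q},
\end{align*}
where we used $s\tau^{s-1}=1$. For $u=(A/(\kappa B))^{1-\alpha}$, this
reads $A/\rho\le(\kappa B/A)^{\rho-1}\E[Z^s]$. That is \eqref{eq:moment}
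with $c^{s-1}=\rho(\kappa B)^{\rho-1}=c_*^{s-1}$.
\end{proof}

\noindent\textbf{Comparison with $c_0$.}
For $\alpha=0$, we have $c_*=B=c_0$. For $0<\alpha<1$, we have $c_*<c_0$,
because
\[
\rho^{\frac1{\rho-1}}\kappa
=\alpha\rho^{\frac1{\rho-1}}+(1-\alpha)(\rho/s)^{\frac1{\rho-1}}
<e\alpha+1-\alpha\le\alpha^{-q}.
\]
The first inequality uses $\rho<e^{\rho-1}$ and $\rho\le s$. For the
second, let $v(t)=\alpha+(1-\alpha)t$, whose geometric mean on $[0,1]$ is
$\exp\int_0^1\log v=\alpha^{-q}/e$. The functions $\alpha/v$ and
$(1-\alpha)t/v$ then have geometric means $e\alpha\cdot\alpha^q$ and
$(1-\alpha)\alpha^q$. These are at most their arithmetic means, which sum
to $1$.

\section{Applications}\label{sec:app}

\textbf{Tightness.}
For all $B>0$, $0<\alpha<1$ and $s>1$, no constant smaller than $c_*$ is
valid in Theorems~\ref{thm:multi} and~\ref{thm:binary}, even with two
labels. Choose $u\in(0,1]$ with $Bu^q\le1$, let $X$ be uniform on $[0,1]$,
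and set
\[
z(x)=\max\{\tau u,(x/B)^{1/q}\}\,1_{x\le Bu^q},\qquad
\Pr(Y=+1\mid x)=\frac{1-z(x)}2.
\]
Take $\sH=\{0,-z\}$ and $\ell(h,x,y)=|h(x)+z(x)|^s$. The hypothesis $-z$
is a Bayes classifier, and both of its conditional regrets vanish. The
hypothesis $0$ predicts $+1$. Its model margin and zero-one conditional
regret equal $z$, and its surrogate conditional regret is $z^s$. So
\eqref{eq:pointwise} holds. For $Z=z(X)$, the probability $\Pr[0<Z\le t]$
is $0$ if $t<\tau u$ and $B\min\{t,u\}^q$ otherwise, so MM noise holds.
Finally,
\begin{align*}
\E[Z]&=Bu^{1+q}\Big(\tau^{1+q}+\frac{q(1-\tau^{1+q})}{1+q}\Big)
=\kappa Bu^{1+q},\\
\E[Z^s]&=Bu^{s+q}\Big(\tau^{s+q}+\frac{q(1-\tau^{s+q})}{s+q}\Big)
=\frac{\kappa Bu^{s+q}}{\rho}.
\end{align*}
Hence $\E[Z]^\rho=c_*^{s-1}\E[Z^s]>0$, and \eqref{eq:main} is an equality
for $h=0$ and $c=c_*$. For $s=2$, the squared loss $(h(x)-y)^2$ has the
same conditional regrets as $\ell$, so it attains the bound as well.

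\medskip\noindent\textbf{Predictor-dependent bounds.}
\citet{mz} also prove, from \eqref{eq:pointwise} alone and in both
settings, that
\[
\E[\Delta\sC_{\zo,\sH}(h,X)]\le
\Pr[\mu(h,X)>0]^{1-\frac1s}\;\E[\Delta\sC_{\ell,\sH}(h,X)]^{\frac1s}.
\]
This is an ingredient of their proof and a special case of ours. Since
$Z=\Delta\sC_{\zo,\sH}(h,X)\le\mu(h,X)$, condition \eqref{eq:noise} holds
with $\alpha=0$ and $B=\Pr[\mu(h,X)>0]$. Then $\rho=s$ and $c_*=B$, and
\eqref{eq:chain} is the stated bound. The cases $B=0$ and $s=1$ are
immediate.

\medskip\noindent\textbf{Examples.}
Table~\ref{tab:constants} lists the three constants for $s=2$, the usual
exponent for smooth surrogates.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\alpha$ & Exponent $1/\rho$ & One threshold & Original ($c_0$) &
Theorem~\ref{thm:sharp} ($c_*$)\\
\midrule
$0$   & $1/2$ & $4$     & $1$     & $1$\\
$1/2$ & $2/3$ & $2.828$ & $1.414$ & $1.186$\\
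$3/4$ & $4/5$ & $2.378$ & $1.241$ & $1.169$\\
\bottomrule
\end{tabular}
\caption{Values of $c/B^{1-\alpha}$ for $s=2$, to three decimals.}
\label{tab:constants}
\end{table}

\section{Conclusion}

The $\sH$-consistency bound under MM noise is a comparison between two
moments of the zero-one conditional regret. One threshold proves it, and a
mixture of thresholds gives its best constant. Lemma~\ref{lem:key} makes no
reference to classification, so the same bound holds for any target loss
whose conditional regret lies in $[0,1]$ and satisfies
\eqref{eq:pointwise} and \eqref{eq:noise}.

\end{document}
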